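\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\note}[1]{\medskip\noindent\textbf{#1:}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tmu}{\widetilde{\mu}}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\ld}{{\hat{\imath}}}
\newcommand{\Tl}{T_{\mathrm{lin}}}
\newcommand{\eps}{\varepsilon}

\title{Anchored Top-Two Methods without Forced Exploration:\\ the Critical Penalty and the Exact Fluctuations of the Stopping Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
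The anchored top-2 algorithms AT2 and IAT2 of Bandyopadhyay, Juneja and Agrawal are asymptotically optimal for best arm identification in exponential families. Their guarantee requires forced exploration, and its remainder exceeds $L^{5/8}$, where $L=\log(1/\delta)$. We remove the forced exploration and find the exact order of the remainder. We study the anchored rule that adds $\lambda\log N_a$ to the index of an arm with $N_a$ samples, so that AT2 and IAT2 correspond to $\lambda=0$ and $\lambda=1$. If the suboptimal means are distinct, the rule is optimal for every $\lambda\ge0$. Otherwise there is an explicit critical penalty, at most $1$, above which the rule is optimal and below which its expected sample complexity is infinite. This proves the conjecture of those authors about AT2. Their conjecture about IAT2 turns out to be true for Gaussian, Bernoulli and Poisson arms and false for exponential arms. Every $\lambda>1$ works for all instances of all steep families. Whenever we prove optimality, the expected sample complexity is within $O(\log L)$ of the lower bound, and the stopping time obeys a central limit theorem and a law of the iterated logarithm with an explicit variance.
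\end{abstract}

\section{Introduction}

In fixed confidence best arm identification (BAI), a learner samples $K$ unknown distributions, or arms, one at a time. It must name the arm with the largest mean, with error probability at most $\delta$. Write $L=\log(1/\delta)$. For arms in a single parameter exponential family (SPEF), Garivier and Kaufmann \cite{GK} showed that the optimal expected number of samples is asymptotic to $T^\star L$, where $T^\star$ is determined by a max-min problem. Top-2 algorithms \cite{Russo,Qin,Shang,J22} avoid solving that problem. They sample a leader with probability $\beta$ and a challenger otherwise, and they attain $T^\star$ only when $\beta$ is tuned to the instance.

Bandyopadhyay, Juneja and Agrawal \cite{BJA} replaced the coin toss by the sign of an \emph{anchor function}, which comes from the first order conditions of the max-min problem. Their main theorem states that the resulting algorithms, AT2 and IAT2, are asymptotically optimal, and that almost surely
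\begin{equation}\label{eq:old}
\tau_\delta\le\max\{T_{stable},\ T^\star L+CL^{1-3\alpha/8}\},\qquad \E[T_{stable}]<\infty .
\end{equation}
Here $\alpha\in(0,1)$, and each arm is \emph{forced} to have about $t^\alpha$ samples by time $t$. The forcing is the starting point of their proof and also determines the remainder. They conjectured that the algorithms explore enough without it: AT2 when the suboptimal means are distinct, and IAT2 on every instance.

\note{Contributions - Exploration} We drop the forcing and allow any penalty $\lambda\log N_a$ in the choice of challenger. With distinct suboptimal means, every $\lambda\geq 0$ is asymptotically optimal. With ties there is a phase transition at $\lambda=1/\kappa(\bm\mu)$, for an explicit $\kappa(\bm\mu)\ge1$. Above this value the algorithm is optimal, and below it $\E[\tau_\delta]=\infty$. IAT2 can lie exactly at the transition. There the answer depends on the family: IAT2 is optimal for Gaussian arms, but has infinite expected sample complexity for exponential arms. Both conjectures are thereby settled. Any $\lambda>1$ gives an algorithm that is optimal on every instance with a unique best arm, and that needs neither forcing nor tuning.

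\note{Remainder} We replace the term $CL^{1-3\alpha/8}$ in \eqref{eq:old} by $(\sigma+o(1))\sqrt{2L\log\log L}$, with an explicit $\sigma$ that cannot be lowered. In expectation the remainder is $O(\log L)$. These bounds also hold for the original, forced algorithms.

\note{Other related literature} Jourdan et al.\ \cite{J22} introduced the penalized challenger, following the IMED index \cite{HT}. For fixed $\beta$ and distinct means they proved $\beta$-optimality without forcing, and they posed the case of ties as an open problem. Jourdan and Degenne \cite{JD} gave non-asymptotic bounds for a Gaussian fixed-$\beta$ rule with an optimistic leader. You et al.\ \cite{You} attain $T^\star$ with a top-2 rule for Gaussian arms. The closest recent work is that of Nguyen and Dam \cite{ND} on the penalized fixed-$\beta$ rule for Bernoulli arms. They obtain an expected remainder $O(\sqrt{L\log L})$ under distinct means or forced exploration, and leave the expectation under ties open. For a fixed-$\beta$ rule, challenger rounds recur automatically. For an anchored rule they need not, and controlling this is the main difficulty below.

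Several of our tools have earlier sources. The principle that an oversampled arm is not chosen as challenger goes back to \cite{Russo,Qin}. Integrating the exponential of an empirical divergence against Chernoff's bound is familiar from the analysis of IMED. The ratio of divergences in $\kappa$, and the change of measure that produces it, are those used by Fan and Glynn \cite{FG} for regret tails. Our counterexample at the critical penalty rests on a divergent Shtarkov integral; see \cite{GH} for such integrals. Writing a test statistic as a random walk plus a small perturbation is the method of nonlinear renewal theory \cite{LS}. Heavy tails of BAI stopping times are also studied in \cite{Bal}.

\note{Roadmap} Section \ref{sec:setup} describes the problem. Section \ref{sec:alg} gives the algorithm and the main results, Theorems \ref{thm:main} and \ref{thm:converse}. Section \ref{sec:det} contains a deterministic lemma that takes the place of the fluid analysis of \cite{BJA}. Section \ref{sec:explore} outlines why the algorithm explores. The remaining proofs are in the appendix.

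\note{Key limitations} Our constants depend on the instance and, apart from $\kappa$ and $\sigma$, are not explicit. The boundary case $\lambda\kappa=1$ is decided only for $\lambda=1$, and only for the families specified below. We do not prove a matching lower bound for the $O(\log L)$ term, and we report no experiments.

\section{Problem description and lower bound}\label{sec:setup}

\note{Distributional assumption} The arms have densities $e^{\theta y-\psi(\theta)}$ with respect to a non-degenerate measure $\rho$, with $\theta$ in the interior of the natural parameter set. Their means form an open interval $\cS=(\mu_{\inf},\mu_{\sup})$. The member with mean $x$ has parameter $\theta_x$, density $p_x$ and variance $V(x)$.

We assume that the family is \emph{steep}, that is, $\cS$ is the interior of the convex hull of the support of $\rho$. This holds whenever the natural parameter set is open \cite{BN}. Sample means then lie almost surely in $\overline\cS$, by which we mean $\cS$ together with those of its endpoints that are atoms. For $y\in\overline\cS$ and $x\in\cS$ let
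\begin{equation}\label{eq:d}
d(y,x)=\sup_{z\in\cS}\log\frac{p_z(y)}{p_x(y)}=\int_y^x\frac{z-y}{V(z)}\,dz=\int_y^x(\theta_x-\theta_z)\,dz .
\end{equation}
This quantity is finite. For $y\in\cS$ it is the Kullback--Leibler divergence.

\note{Fixed confidence BAI set-up} An instance is a vector $\bm\mu\in\cS^K$. Unless we say otherwise, $\mu_1>\max_{a\ne1}\mu_a$ and $\delta\in(0,1/2)$. An algorithm with stopping time $\tau_\delta$ is \emph{$\delta$-correct} if, on every instance with a unique best arm, it stops with a wrong answer with probability at most $\delta$.

\begin{proposition}[\cite{GK}; see also {\cite[Proposition 2.2]{BJA}}]\label{prop:lb}
Every $\delta$-correct algorithm has $\E[\tau_\delta]\ge T^\star\log(1/(2.4\delta))$, where
\[
\frac1{T^\star}=\max_{\bm\omega}\ \min_{a\ne1}\ \min_{x\in\cS}\{\omega_1d(\mu_1,x)+\omega_ad(\mu_a,x)\}
\]
and $\bm\omega$ ranges over probability vectors. The maximizer $\bm\omega^\star$ is unique and has positive entries. Put $x_a^\star=(\omega_1^\star\mu_1+\omega_a^\star\mu_a)/(\omega_1^\star+\omega_a^\star)$, $d_{1,a}=d(\mu_1,x_a^\star)$ and $d_{a,a}=d(\mu_a,x_a^\star)$. Then
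\begin{equation}\label{eq:foc}
\sum_{a\ne1}\frac{d_{1,a}}{d_{a,a}}=1,\qquad \omega_1^\star d_{1,a}+\omega_a^\star d_{a,a}=\frac1{T^\star}\quad(a\ne1).
\end{equation}
\end{proposition}

An algorithm is \emph{asymptotically optimal} on $\bm\mu$ if $\E[\tau_\delta]/L\to T^\star$ as $\delta\to0$. Our results involve two more constants.

\note{The variance} Let
\[
\chi_1=\sum_{a\ne1}\frac{\theta_{\mu_1}-\theta_{x_a^\star}}{d_{a,a}},\qquad
\chi_a=\frac{\theta_{\mu_a}-\theta_{x_a^\star}}{d_{a,a}}\quad(a\neq1),\qquad
\sigma^2=T^\star\sum_{a=1}^K\omega_a^\star\chi_a^2V(\mu_a)>0 .
\]

\note{The critical penalty} We say that $\bm\mu$ \emph{has a tie} if two suboptimal arms have the same mean. In that case let $m$ be the largest such mean, and define
\[
\kappa(\bm\mu)=\sum_{a:\,\mu_a>m}r(\mu_a,m),\qquad r(x',x)=\inf_{y\in\cS,\ y<x}\frac{d(y,x')}{d(y,x)}\ge1\quad(x<x').
\]
Appendix \ref{app:spef} evaluates $r(x',x)$. It equals $1$ for Gaussian and exponential arms, $\log(1-x')/\log(1-x)$ for Bernoulli arms, and $x'/x$ for Poisson arms.

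\section{The anchored top-2 algorithm without forced exploration}\label{sec:alg}

\note{Notation} Arm $a$ has an i.i.d.\ reward stream $X_{a,1},X_{a,2},\dots$, and the streams are independent. Let $\hmu_{a,n}$ be the mean of the first $n$ entries, and let $D_{a,n}=n(\hmu_{a,n}-\mu_a)$, with $D_{a,0}=0$. After $t$ samples in total, arm $a$ has count $N_a(t)$, empirical mean $\tmu_a(t)=\hmu_{a,N_a(t)}$ and centered sum $D_a(t)=D_{a,N_a(t)}$. We often omit $t$.

The \emph{leader} $\ld$ maximizes $\tmu_a$. For $a\ne\ld$ put $\widetilde x_a=(N_\ld\tmu_\ld+N_a\tmu_a)/(N_\ld+N_a)$ and
\[
\cI_a=N_\ld\,d(\tmu_\ld,\widetilde x_a)+N_a\,d(\tmu_a,\widetilde x_a),\qquad
J_a=\cI_a+\lambda\log N_a,\qquad
h_a=\frac{d(\tmu_\ld,\widetilde x_a)}{d(\tmu_a,\widetilde x_a)} .
\]
If $\tmu_a=\tmu_\ld$, we set $\cI_a=0$ and $h_a=(N_a/N_\ld)^2$, which are the limiting values inside $\cS$. The anchor function is $g=\sum_{a\ne\ld}h_a-1$.

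We fix a small $\eps>0$ such that unequal means differ by at least $4\eps$ and $\cH=[\min_a\mu_a-\eps,\mu_1+\eps]\subset\cS$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the family, $\bm\mu$, $\lambda$, $\eps$ and the threshold function. They never depend on time or on the sample path, nor, outside Appendix \ref{app:converse}, on $\delta$.

\note{Stopping rule} Let $Z(t)=\min_{a\ne\ld}\cI_a(t)$. The algorithm stops at $\tau_\delta=\inf\{t\ge K:Z(t)>\beta(t,\delta)\}$ and returns the leader. We allow any threshold that guarantees $\delta$-correctness and satisfies
\begin{equation}\label{eq:thr}
|\beta(t,\delta)-L|\le C\log(t+L).
\end{equation}
The threshold of \cite{KK}, which is used in \cite{BJA}, is one example.

\note{Description of AT2$(\lambda)$} Fix $\lambda\ge0$ and sample each arm once. In round $t=K,K+1,\dots$, choose sample $t+1$ as follows.
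\begin{enumerate}
\item If $g(t)>0$, sample the leader (a \emph{leader round}).
\item If $g(t)\le0$, sample the challenger $\arg\min_{a\ne\ld}J_a(t)$ (a \emph{challenger round}).
\end{enumerate}
Equal values in $\arg\max$ and $\arg\min$ are resolved by any fixed rule or uniformly at random. AT2$(0)$ and AT2$(1)$ are the algorithms AT2 and IAT2 of \cite{BJA} with the forced exploration step deleted. The sampling rule does not involve $\delta$. We let it run forever, so that all the $\tau_\delta$ are defined on one sample path.

\subsection{Theoretical guarantees}

Consider the following conditions.
\begin{enumerate}
\item[(a)] $\bm\mu$ has no tie, and $\lambda\ge0$ is arbitrary.
\item[(b)] $\bm\mu$ has a tie, and $\lambda\kappa(\bm\mu)>1$.
\item[(c)] $\lambda=1$, and $\int_{\mu_{\inf}}^x|\theta_y|e^{sy}\,dy<\infty$ for all $s>0$ and $x\in\cS$.
\end{enumerate}
The integral in (c) is finite for Gaussian arms, where $\theta_y$ is linear in $y$. By \eqref{eq:d} it is also finite whenever $\mu_{\inf}$ is an atom.

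\begin{proposition}[\textbf{Linear exploration}]\label{prop:lin}
There are a constant $c_0>0$ and a random time $\Tl\geq K$ such that
\begin{equation}\label{eq:lin}
N_a(t)\ge c_0t\quad\text{and}\quad|\tmu_a(t)-\mu_a|\le\eps\qquad\text{for all $a$ and all $t\ge\Tl$}.
\end{equation}
Under any one of (a), (b), (c) we have $\E[\Tl]<\infty$. For every $\lambda>0$ we have $\Tl<\infty$ almost surely.
\end{proposition}

\begin{proposition}[\textbf{Allocations and evidence}]\label{prop:exp}
Let $M(t)=\sum_a\chi_aD_a(t)$. There is an integrable random variable $Q\ge1$ such that, with $\Lambda(t)=\Tl+Q+\log t$, for all $t\ge\Tl$,
\[
\max_a|N_a(t)-\omega_a^\star t|\le C\sqrt{t\Lambda(t)},\qquad |T^\star Z(t)-t-M(t)|\le C\Lambda(t).
\]
\end{proposition}

\begin{theorem}[\textbf{Optimality without forced exploration}]\label{thm:main}
Under any one of (a), (b), (c), the $\delta$-correct algorithm AT2$(\lambda)$ has the following properties.
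\begin{enumerate}
\item For all $\delta\in(0,1/2)$, $\ \E[\tau_\delta]\le T^\star L+C\log(1+L)$.
\item As $\delta\to0$, $(\tau_\delta-T^\star L)/\sqrt L$ converges in law to a centered normal variable with variance $\sigma^2$. Moreover, almost surely,
\[
\limsup_{\delta\to0}\frac{\tau_\delta-T^\star L}{\sqrt{2L\log\log L}}=\sigma,\qquad
\liminf_{\delta\to0}\frac{\tau_\delta-T^\star L}{\sqrt{2L\log\log L}}=-\sigma .
\]
\end{enumerate}
Statement 2 holds on every instance for every $\lambda>0$. Both statements also hold, on every instance, for the forced algorithms AT2 and IAT2 of \cite{BJA} with any $\alpha\in(0,1)$.
\end{theorem}

\begin{theorem}[\textbf{Failure at and below the critical penalty}]\label{thm:converse}
Suppose that $\bm\mu$ has a tie, and fix $\delta\in(0,1/2)$.
\begin{enumerate}
\item For every $\lambda\ge0$, AT2$(\lambda)$ satisfies
\[
\liminf_{t\to\infty}\frac{\log\Prb(\tau_\delta>t)}{\log t}\ge-\lambda\kappa(\bm\mu).
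\]
In particular, $\E[\tau_\delta]=\infty$ if $\lambda\kappa(\bm\mu)<1$.
\item Suppose that $\mu_{\inf}$ is finite and is not an atom, and that two arms share the second largest mean. Then $\kappa(\bm\mu)=1$, and AT2$(1)$ has $\E[\tau_\delta]=\infty$.
\end{enumerate}
\end{theorem}

Since $\kappa(\bm\mu)$ is at least the number of arms with mean above $m$, the two theorems give the following.

\begin{corollary}\label{cor}
Without forced exploration:
\begin{enumerate}
\item AT2 is asymptotically optimal if and only if the suboptimal means are distinct. Otherwise $\E[\tau_\delta^p]=\infty$ for every $p>0$.
\item IAT2 is asymptotically optimal on all Gaussian, Bernoulli, Poisson and geometric instances. For exponential arms, or gamma arms of known shape, it is optimal if and only if the second largest mean belongs to a single arm.
\item AT2$(\lambda)$ is asymptotically optimal on every instance of every steep SPEF if and only if $\lambda>1$.
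\end{enumerate}
\end{corollary}

The conjectures in \cite[Section 5]{BJA} ask for an integrable time after which every $N_a(t)=\Omega(\sqrt t)$. Under (a), (b) or (c), Proposition \ref{prop:lin} gives more than this. In the setting of statement 2 of Theorem \ref{thm:converse} no such time exists, as we note at the end of Appendix \ref{app:converse}.

\note{Proof idea of Theorem \ref{thm:main}} By Proposition \ref{prop:exp} and \eqref{eq:thr}, $\tau_\delta+M(\tau_\delta)=T^\star L+O(\log L)$. The process $M$ is a martingale. It therefore contributes nothing to the expectation, and it accounts for the fluctuations. Details are in Appendix \ref{app:main}.

\section{Deterministic dynamics}\label{sec:det}

\note{Motivation} Think of $N_a/\omega_a^\star$ as a clock attached to arm $a$. The allocation is optimal exactly when all the clocks agree. Without noise, a challenger is sampled only if its clock is not ahead of the leader's. The leader is sampled only if its clock is behind a weighted average of the others. So the most advanced clock waits for the rest. The next lemma makes this precise and allows for errors. Let
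\[
\Phi(\bm v)=\max_av_a-\sum_a\omega_a^\star v_a\ \ge\ (\min_a\omega_a^\star)(\max_av_a-\min_av_a).
\]

\begin{lemma}[\textbf{Balancing}]\label{lem:det}
Let $\Gamma,\xi\ge1$, and let $v_a(u)=N_a(u)/\omega_a^\star+z_a$, where $z_a$ does not depend on $u$. Suppose that in each round $u\in[s,s')$ arm $1$ is the leader, and that there are $y\in\mathbb R$ and $\gamma_a,\gamma_a'\in[1/\Gamma,\Gamma]$, possibly depending on $u$, with
\[
\Big|N_1g-\sum_{a\ne1}\gamma_a(v_a-v_1)\Big|\le\xi,\qquad |J_a-y-\gamma_a'(v_a-v_1)|\le\xi\quad(a\ne1).
\]
Then $\Phi(\bm v(s'))\le\big(\Phi(\bm v(s))-(s'-s)\big)_++C\xi$, where $C$ depends only on $\Gamma$ and $\bm\omega^\star$.
\end{lemma}

\begin{proof}
In a challenger round $g\le0$, so some $b\ne1$ has $v_b-v_1\le\Gamma\xi$. The challenger $a$ has $J_a\le J_b$, and hence $v_a-v_1\le C\xi$. Let $v_{\max}=\max_av_a(s)$. Every clock is non-decreasing. Considering the most recent pull of $a$, we get
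\begin{equation}\label{eq:clock}
v_a(u)\le\max\{v_{\max},\,v_1(u)+C\xi\}\qquad(s\le u\le s').
\end{equation}
Suppose first that $v_1(s')\le v_{\max}+1/\omega_1^\star$. Then $\max_av_a$ has grown by at most $C\xi$, while $\sum_a\omega_a^\star v_a$ has grown by $s'-s$. This gives the claim.

Otherwise let $u\in[s,s')$ be the last leader round. Then $v_1(u)=v_1(s')-1/\omega_1^\star>v_{\max}$. By \eqref{eq:clock}, every $v_a(u)-v_1(u)$ is at most $C\xi$. Since $g(u)>0$, their weighted sum is at least $-\xi$, so each of them is at least $-C\xi$. Monotonicity and \eqref{eq:clock} now give $|v_a(s')-v_1(s')|\le C\xi$ for all $a$.
\end{proof}

Ignoring errors, $\Phi$ vanishes by time $\max_aN_a(s)/\omega_a^\star\le s/\min_a\omega_a^\star$. This agrees with the fluid stabilization bound of \cite{BJA}. To prove Proposition \ref{prop:exp} we apply the lemma once on $[\Tl,t]$, and then again on windows of length of order $\Lambda(t)$.

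\section{Convergence of the allocations: why the algorithm explores}\label{sec:explore}

We outline the proof of Proposition \ref{prop:lin}. In Lemmas \ref{lem:cap} and \ref{lem:leader} and Proposition \ref{prop:T1}, several arms may share the largest mean $\mu_1$. We call them all \emph{best}. A tie still means a tie among suboptimal arms. This generality is needed for Theorem \ref{thm:converse}. Define
\begin{align*}
n_\eps&=\min\{n\geq1:\ |\hmu_{a,k}-\mu_a|\le\eps\text{ for all $a$ and all }k\ge n\},\\
U&=n_\eps+\max_{a,\ n<n_\eps}\ n\Big(|\hmu_{a,n}|+\max_{x\in\cH}d(\hmu_{a,n},x)\Big).
\end{align*}
Empty maxima and suprema are $0$. An arm is \emph{settled} once its count is at least $n_\eps$. Let $T_1$ be the first time $t\ge K$ at which some best arm is settled. If there is a tie and $\lambda>0$, put
\[
Y=\min_{a:\,\mu_a>m}Y_a,\qquad Y_a=\sup\big\{n\,e^{n\,d(\hmu_{a,n},\,m+\eps)/\lambda}:\ n\ge1,\ \hmu_{a,n}\le m+\eps\big\}.
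\]
Only $n<n_\eps$ contributes, so $Y$ is almost surely finite. If there is no tie, put $Y=0$. In this section and in Appendix \ref{app:explore} we assume that $\lambda>0$ or that there is no tie.

\begin{lemma}\label{lem:cap}
There is a constant $C_2\geq1$ such that, in every challenger round $t<T_1$, the challenger's count is at most $C_2U+Y$.
\end{lemma}

\begin{lemma}\label{lem:Y}
Under any one of (a), (b), (c), $\E[Y]<\infty$, provided $\eps$ is small enough.
\end{lemma}

Lemma \ref{lem:cap} bounds the number of challenger rounds before $T_1$, but not the number of leader rounds. Tied arms can pass the lead among themselves while $g$ stays positive, so that no challenger is ever sampled. We must show that this does not last long.

\begin{lemma}\label{lem:leader}
Suppose there is a tie. For all integers $B,t\ge1$ there is an event $F(B,t)$, determined by the streams of the arms with mean at most $m$, such that
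\[
\{T_1>t,\ C_2U+Y<B\}\subset F(B,t),\qquad \Prb(F(B,t))\le C(B/t)^{6/5}.
\]
\end{lemma}

\note{Key ideas in the proof of Lemma \ref{lem:leader}} If only two tied arms receive most of the samples, the anchor keeps their counts almost equal. The lead must then change very often, which is very unlikely. If three or more receive many samples, then three independent random walks must stay essentially above their means for a long time. Two of the walks each contribute a factor of about $(B/t)^{1/2}$ to the probability. The third contributes a factor of at most about $(B/t)^{1/4}$. What matters is that the total exponent exceeds $1$.

\begin{proposition}\label{prop:T1}
The variable $U$ has moments of all orders, $T_1<\infty$ almost surely, and $\E[T_1]\le C(1+\E[Y])$. If the best arm is unique, then \eqref{eq:lin} holds for some $\Tl\le C(T_1+U)$.
\end{proposition}

Proposition \ref{prop:lin} follows from Proposition \ref{prop:T1} and Lemma \ref{lem:Y}.

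\section{Conclusion}

The anchored top-2 rule explores on its own unless suboptimal arms are tied. Under ties, it is optimal when the penalty exceeds $1/\kappa(\bm\mu)$, and its expected cost is infinite when the penalty is smaller. The customary penalty $\log N_a$ is borderline, and any larger multiple of it is safe in every steep family. Once the rule has explored, its test statistic equals a linear term plus a martingale, up to a logarithmic error. This determines the fluctuations of the stopping time.

\appendix

\section{Outline}

Appendix \ref{app:spef} collects facts about the SPEF. Appendix \ref{app:explore} proves the results of Section \ref{sec:explore}. Appendices \ref{app:exp}, \ref{app:main} and \ref{app:converse} prove Proposition \ref{prop:exp}, Theorem \ref{thm:main} and Theorem \ref{thm:converse}, respectively.

\section{Single parameter exponential families}\label{app:spef}

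By \eqref{eq:d}, $d(y,x)$ increases when either argument moves away from the other. On a compact subinterval of $\cS$ it lies between $(x-y)^2/(2\max V)$ and $(x-y)^2/(2\min V)$. Also,
\begin{equation}\label{eq:three}
d(y,x')=d(y,x)+d(x,x')+(\theta_{x'}-\theta_x)(x-y).
\end{equation}
We use Chernoff's bound and its maximal form:
\begin{equation}\label{eq:chernoff}
\Prb(\hmu_{a,n}\le y)\le e^{-nd(y,\mu_a)}\quad(y\le\mu_a),\qquad
\Prb\big(\exists k\ge n:\ d(\hmu_{a,k},\mu_a)\ge z\big)\le2e^{-nz}.
\end{equation}

\note{Bounding the index} For $x\le x'$ in $\cS$,
\begin{equation}\label{eq:glr}
\cI_a\le N_\ld\,d(\tmu_\ld,x)+N_a\,d(\tmu_a,x').
\end{equation}
To see this when $\tmu_a<\tmu_\ld$, replace both $x$ and $x'$ by the point of $[\tmu_a,\tmu_\ld]$ nearest to $x$. Neither term increases, and among common values the sum is minimized at $\widetilde x_a$.

\note{The ratio $r$} As $y$ decreases from $x$, both $d(y,x)$ and $d(y,x)/(x-y)$ increase. By \eqref{eq:three}, the infimum defining $r(x',x)$ is therefore the limit as $y\downarrow\mu_{\inf}$. If $\mu_{\inf}$ is finite, $d(y,x)$ tends to minus the logarithm of the mass that the member with mean $x$ puts on $\mu_{\inf}$. If $\mu_{\inf}=-\infty$, then $d(y,x)/(x-y)\to\theta_x-\theta_{\inf}$, where $\theta_{\inf}=\inf_y\theta_y\geq-\infty$. Hence
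\[
r(x',x)=\begin{cases}
d(\mu_{\inf},x')/d(\mu_{\inf},x)&\text{if $\mu_{\inf}$ is an atom},\\
1&\text{if $\mu_{\inf}$ is finite and not an atom},\\
1+(\theta_{x'}-\theta_x)/(\theta_x-\theta_{\inf})&\text{if }\mu_{\inf}=-\infty .
\end{cases}
\]
In each case $r$ is continuous in $x$.

\medskip
The next lemma controls the anchor even when one empirical mean is far from its true value.

\begin{lemma}\label{lem:ratio}
There is a constant $C_0\geq1$ with the following property. Let $z\in\cH$, $y\in\overline\cS\setminus\{z\}$, $n,k\ge1$ and $x=(nz+ky)/(n+k)$. If $q=k(1+|y|)/n\le1/C_0$, then $d(z,x)/d(y,x)\le(C_0q)^2$.
\end{lemma}

\begin{proof}
Choose $\eps'>0$ such that the closed $\eps'$-neighborhood of $\cH$ lies in $\cS$, and let $\Delta=\min\{|y-z|,\eps'\}$. Then $|y-z|\le C(1+|y|)\Delta$. So $|x-z|\le Cq\Delta\le\Delta/2$ when $C_0$ is large, and $d(z,x)\le Cq^2\Delta^2$. Let $y'$ be the point at distance $\Delta$ from $z$ in the direction of $y$. Then $d(y,x)\ge d(y',x)\ge c\Delta^2$.
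\end{proof}

When $y=z$, the conventional value $(k/n)^2$ of the ratio obeys the same bound.

\begin{lemma}\label{lem:persist}
For $j\ge1$ and $x>0$ let $A_a(j,x)=\{\hmu_{a,k}>\mu_a-x\text{ for all }k\ge j\}$. Then $\Prb(A_a(j,x))\le Cx\sqrt j$.
\end{lemma}

\begin{proof}
This is classical fluctuation theory. We may assume $jx^2<1$. The walk $W_k=D_{a,k}+xk$ has positive drift. Let $\zeta$ be the last time at which it attains its minimum over $k\ge0$. Since $W_\zeta\le0$, the event $A_a(j,x)$ implies $\zeta<j$.

Let $f$ be the defective generating function of the first $k\ge1$ with $W_k\le0$, and let $\pi_k=\Prb(W_k\le0)/k$. The Sparre Andersen identity \cite[XII.7]{Feller} states that $1-f(s)=\exp(-\sum_k\pi_ks^k)$. Since $\zeta$ is the last weak descending ladder epoch,
\[
\E[s^\zeta]=\frac{1-f(1)}{1-f(s)}=\exp\Big(\sum_k\pi_k(s^k-1)\Big).
\]
So $\zeta$ has the law of $\sum_kk\Pi_k$, where the $\Pi_k$ are independent Poisson variables with means $\pi_k$. Thus $\Prb(\zeta<j)\le\exp(-\sum_{k\ge j}\pi_k)$. The Berry--Esseen theorem gives $k\pi_k\ge\frac12-C(x\sqrt k+1/\sqrt k)$. Summing over $j\le k\le x^{-2}$ yields $\sum_{k\ge j}\pi_k\ge\frac12\log(1/(jx^2))-C$.
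\end{proof}

\section{Proofs from Section \ref{sec:explore}}\label{app:explore}

\subsection{Consequences of the sign of the anchor}

Write $N_a^+=\max\{N_a,U\}$. Whether or not arm $a$ is settled,
\[
N_a(1+|\tmu_a|)\le CN_a^+,\qquad N_a\max_{x\in\cH}d(\tmu_a,x)\le CN_a^+ .
\]
If the leader is settled, then every arm with a larger true mean is unsettled. We use this repeatedly.

\begin{lemma}\label{lem:sign}
There are constants $c,C$ and $C_1\ge1$ such that the following hold.
\begin{enumerate}
\item If the leader is settled, then $J_a\le CN_a^+$ for all $a\ne\ld$. If moreover $N_a^+\le N_\ld/C$, then $h_a\le(CN_a^+/N_\ld)^2$.
\item In a leader round, $N_\ld\le C\max_{a\ne\ld}N_a^+$.
\item In a challenger round, $N_a\le CN_\ld^+$ for all $a$.
\item In a challenger round $t\ge C_1U$, the leader is settled and $N_\ld\ge t/C_1$. Every settled arm $a$ with $\mu_a\ne\mu_\ld$ then has $J_a\geq\cI_a\ge cN_a$.
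\end{enumerate}
\end{lemma}

\begin{proof}
For statement 1, use \eqref{eq:glr} with $x=x'=\tmu_\ld$, and Lemma \ref{lem:ratio} with $z=\tmu_\ld$.

Statement 2 is trivial for an unsettled leader. For a settled leader it follows from statement 1, because some $h_a$ exceeds $1/K$.

Statement 3 is trivial for unsettled $a$. For settled $a\neq\ld$, Lemma \ref{lem:ratio} with $z=\tmu_a$ and $y=\tmu_\ld$ shows that $h_a>1$ when $N_a/N_\ld^+$ is large. This would contradict $g\le0$.

Summing statement 3 over $a$ gives $t\le CKN_\ld^+$. This proves the first part of statement 4 for any $C_1>CK$. For the second part, $\tmu_a$ and $\tmu_\ld$ lie in $\cH$ and are at least $2\eps$ apart. Hence $\cI_a\ge c\min\{N_a,N_\ld\}\ge cN_a/C_1$.
\end{proof}

\subsection{Challenger rounds}

\begin{proof}[Proof of Lemma \ref{lem:cap}]
Let $b$ be the challenger. We may assume that $t\ge C_1U$ and that $b$ is settled. By Lemma \ref{lem:sign} the leader is settled. Since $t<T_1$, arm $1$ is unsettled, and both $b$ and the leader are suboptimal.

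If $\mu_b\ne\mu_\ld$, Lemma \ref{lem:sign} gives $cN_b\le J_b\le J_1\le CU$.

If $\mu_b=\mu_\ld$, this common mean is at most $m$, so $\tmu_\ld\le m+\eps$. Every arm $a$ with $\mu_a>m$ then differs from the leader and has $\tmu_a\le m+\eps$. By \eqref{eq:glr} with $x=\tmu_\ld$ and $x'=m+\eps$,
\[
\lambda\log N_b\le J_b\le J_a\le N_a\,d(\tmu_a,m+\eps)+\lambda\log N_a\le\lambda\log Y_a .
\]
Hence $N_b\le Y$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:Y}]
Without a tie, $Y=0$. So assume there is a tie, and let $x=m+\eps$.

Under (b), continuity of $r$ lets us choose $\eps$ with $\lambda\sum_{a:\mu_a>m}r(\mu_a,x)>1$. Choose $q\in(0,1)$ such that the numbers $s_a=q\lambda r(\mu_a,x)$ still sum to more than $1$. Let $W_n=nd(\hmu_{a,n},\mu_a)$. On $\{\hmu_{a,n}\le x\}$ we have $W_n\ge cn$ and $nd(\hmu_{a,n},x)\le W_n/r(\mu_a,x)$. Since $\Prb(W_n\ge z)\le2e^{-z}$,
\[
\E[Y_a^{s_a}]\le\sum_nn^{s_a}\,\E[e^{qW_n};\,W_n\ge cn]\le C\sum_nn^{s_a}e^{-(1-q)cn}<\infty .
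\]
The $Y_a$ are independent. Hence $\Prb(Y>t)\le Ct^{-\sum_as_a}$, and $\E[Y]<\infty$.

Under (c), use the identity $e^{nd(y,x)}=1+\int_y^xn(\theta_x-\theta_z)e^{nd(z,x)}dz$ for $y\le x$. Fubini's theorem, \eqref{eq:chernoff} and \eqref{eq:three} give
\begin{align*}
\E\big[e^{nd(\hmu_{1,n},x)};\,\hmu_{1,n}\le x\big]
&\le e^{-nd(x,\mu_1)}+\int_{\mu_{\inf}}^xn(\theta_x-\theta_z)e^{nd(z,x)-nd(z,\mu_1)}dz\\
&\le e^{-nd(x,\mu_1)}\Big(1+n\int_{\mu_{\inf}}^x(\theta_x-\theta_z)e^{-(\theta_{\mu_1}-\theta_x)(x-z)}dz\Big).
\end{align*}
The last integral is finite by (c). Multiplying by $n$ and summing over $n$ shows that $\E[Y]\le\E[Y_1]<\infty$.
\end{proof}

\subsection{Leader rounds: proof of Lemma \ref{lem:leader}}

Let $R=t/B$. If $R$ is below a suitable constant, take $F(B,t)$ to be the whole space. So assume that $R$ is large, and set
\[
\ell=\log R,\qquad\eta=\ell^{-3},\qquad t'=\lceil\sqrt{Bt}\,\rceil,\qquad n_i(s)=\lceil\eta^{K-i}s/K\rceil,\qquad x_n=\ell/\sqrt n .
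\]
Let $\cN=\{n_i(s):0\le i\le K,\ s\in\{t',t\}\}$. For large $R$, every $n\in\cN$ satisfies $\eta n\ge BR^{1/4}$ and $x_n\le\eta\le\eps$. Put $x=x_{n_0(t)}$ and $x'=x_{n_0(t')}$. Put $w_n=\lceil C_3\eta n\rceil$, where the constant $C_3$ is fixed in Step 1.

We take $F(B,t)=F_1\cup F_2\cup F_3$. In the following definitions all arms have mean at most $m$.
\begin{itemize}
\item[$F_1$:] For some arm $a$, some $n\in\cN$ and some $k\ge n/2$, we have $|\hmu_{a,k}-\mu_a|\ge x_n$.
\item[$F_2$:] For some arm $a$ and some $n\in\cN$, no integer $k\in[n/2+1,\,n-w_n]$ satisfies
\begin{equation}\label{eq:run}
D_{a,j}-D_{a,k}>x_n(j-k)\qquad\text{for all }k<j\le k+w_n .
\end{equation}
\item[$F_3$:] For some distinct arms $a,b,b'$, the event $\big(A_a(t',x)\cup A_a(B,x')\big)\cap A_b(B,x)\cap A_{b'}(B,x)$ occurs.
\end{itemize}

\note{The probability bound} By \eqref{eq:chernoff}, $\Prb(F_1)\le Ce^{-c\ell^2}$. By Lemma \ref{lem:persist} and independence,
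\[
\Prb(F_3)\le C\big(x\sqrt{t'}+x'\sqrt B\big)x^2B\le C\ell^3\eta^{-3K/2}R^{-5/4}.
\]

For $F_2$, fix $a$ and $n$, and write $w=w_n$ and $\varsigma=\sqrt{wV(\mu_a)}$. The interval $[n/2+1,n]$ contains at least $c/\eta$ non-overlapping blocks $[k_0,k_0+2w]$. In such a block let $W_j=D_{a,k_0+j}-D_{a,k_0}-x_nj$. For large $R$, the length $w$ is large and $x_nw\le C\ell^{-1/2}\sqrt w\le\varsigma$. By the central limit theorem and Kolmogorov's inequality, the event
\[
W_w>3\varsigma,\qquad\min_{w\le j\le2w}(W_j-W_w)\ge-3\varsigma
\]
has probability at least $c$. On this event $W_j>W_0$ for $w\le j\le2w$. The last minimizer $j^*$ of $W$ on $[0,2w]$ is then less than $w$, and $k=k_0+j^*$ satisfies \eqref{eq:run}. The blocks are independent, so $\Prb(F_2)\le Ce^{-c\ell^3}$.

Altogether, $\Prb(F(B,t))\le CR^{-6/5}$.

\note{The inclusion} Assume that $T_1>t$, that $C_2U+Y<B$, and that neither $F_1$ nor $F_2$ occurs. We show that $F_3$ occurs. Call an arm \emph{large} once its count is at least $B$. A large arm is settled. By Lemma \ref{lem:cap}, up to round $t$ a large arm is sampled only in leader rounds.

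\medskip\noindent\emph{Step 1. For $s\in\{t',t\}$, three arms with the same mean have counts at least $n_0(s)$ at time $s$.}

Number the distinct suboptimal means from below, and call them levels $1,2,\dots$. At time $s$ some arm has count at least $n_K(s)$. It is suboptimal, because $T_1>t$. So we may let $i$ be the lowest level that contains an arm with count at least $n_i(s)$ at time $s$. Put $n=n_i(s)$. Let $a$ be the first arm of level $i$ to reach count $n$, and let $s_1\le s$ be the time at which it does so.

In round $s_1-1$ arm $a$ is a settled leader. So arms of larger mean have counts below $B\le\eta n$. Arms of lower level have counts at most $n_{i-1}(s)-1\le\eta n$. Thus every arm with count above $\eta n$ at time $s_1$ has level $i$. A count above $\eta n$ is at least $n_0(s)$, so it suffices to find three such arms.

Suppose there are at most two. By statement 2 of Lemma \ref{lem:sign} in round $s_1-1$, there are exactly two, say $a$ and $b$. They are tied, so their mean is at most $m$.

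Consider a round before time $s_1$ in which one of the two is sampled with count at least $n/2$. Call that arm $a'$ and the other $b'$. Then $a'$ is the leader and $g>0$. By statement 1 of Lemma \ref{lem:sign}, each arm with count at most $\eta n$ contributes at most $C\eta^2$ to $g+1$. Therefore $N_{b'}>\eta n$ and $h_{b'}\ge1-C\eta^2$.

Both counts are at least $n_0(s)$ and $F_1$ fails, so both empirical means are within $\eta$ of $\mu_a$. On that interval $V$ varies by a factor of at most $1+C\eta$. Hence $h_{b'}\le(1+C\eta)(N_{b'}/N_{a'})^2$, which gives $N_{a'}\le N_{b'}+C\eta n$. Applying this at the latest pull of the arm with the larger count, we obtain a constant $C_4$ such that
\begin{equation}\label{eq:lock}
|N_a(u)-N_b(u)|\le C_4\eta n\qquad\text{whenever $u\le s_1$ and $N_a(u)\ge n/2+1$.}
\end{equation}
The constant $C_4$ does not depend on $C_3$, and we take $C_3=2C_4+1$.

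Since $F_2$ fails, some $k\in[n/2+1,n-w_n]$ satisfies \eqref{eq:run}. Since $F_1$ fails, $D_{a,k}/k<x_n$. Together these give $\hmu_{a,j}>\hmu_{a,k}$ for $k<j\le k+w_n$. When $a$ is sampled with count $k$, it is the leader, so $\tmu_b\le\hmu_{a,k}$. Arm $b$ is large by then, and can be sampled only as leader. It is therefore not sampled before $N_a$ reaches $k+w_n\le n$. Over this period $N_a-N_b$ grows by $w_n>2C_4\eta n$, contradicting \eqref{eq:lock}.

\medskip\noindent\emph{Step 2. Let $n\in\cN$. Suppose that two arms $a,b$ with the same mean have counts at least $n$ at a time $s\le t$. Let $u$ be the first time at which both are large. Then $A_a(N_a(u),x_n)$ and $A_b(N_b(u),x_n)$ occur.}

Call an empirical mean \emph{low} if it is at most $\mu_a-x_n$. Since $F_1$ fails, either arm can be low only at a count below $n$, and it is then sampled again before time $s$. So if the claim fails, one of the two arms is sampled while low in some round in $[u,s)$. Take the last such round. The sampled arm is the leader, so the other arm is also low. The next pull of that other arm is a later round of the same kind, which is a contradiction.

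\medskip\noindent\emph{Step 3. The event $F_3$ occurs.}

Take three arms from Step 1 with $s=t$, and name them $a,b,b'$ in the order in which they became large. Step 2, applied to the pairs $(a,b)$ and $(a,b')$, gives $A_b(B,x)$ and $A_{b'}(B,x)$.

If $b$ is large by time $t'$, then $a$ had at most $t'$ samples when $b$ became large. Step 2 then also gives $A_a(t',x)$.

Otherwise neither $b$ nor $b'$ is large at time $t'$. Step 1 with $s=t'$ then supplies two tied arms, different from $b$ and $b'$, with counts at least $n_0(t')$. By Step 2, the one that became large later, say $a''$, satisfies $A_{a''}(B,x')$.

In both cases $F_3$ occurs. \qed

\subsection{Proof of Proposition \ref{prop:T1}}

\note{Moments of $U$} By \eqref{eq:chernoff}, $\Prb(n_\eps>n)\le Ce^{-cn}$. By \eqref{eq:three}, $\max_{x\in\cH}d(y,x)\le d(y,\mu_a)+C(1+|y|)$. Using \eqref{eq:chernoff} again, the $(a,n)$ term in the definition of $U$ has $2p$-th moment $O(n^{2p})$, for each $p\geq1$. By the Cauchy--Schwarz inequality, $\E[(U-n_\eps)^p]$ is at most a constant times $\sum_nn^p\,\Prb(n_\eps>n)^{1/2}$, which is finite.

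\note{$T_1$ without a tie} Fix a finite $t\le T_1$. Best arms have at most $n_\eps$ samples at time $t$. Suppose a suboptimal arm $a$ has $N_a(t)>C_2U+1$. By Lemma \ref{lem:cap}, its latest pull was as a settled leader. All arms of larger mean were then unsettled. Statement 2 of Lemma \ref{lem:sign} gives
\[
N_a(t)\le C\max\Big\{U,\ \max_{b:\,\mu_b<\mu_a}N_b(t)\Big\}.
\]
Induction from the smallest mean upwards gives $t\le CU$. Hence $T_1\le CU$.

\note{$T_1$ with a tie} The variable $Y$ depends only on streams with mean above $m$, so it is independent of the events $F(B,t)$. Condition on $Y$ and apply Lemma \ref{lem:leader} with $B=\lfloor Y+t^{1/12}\rfloor+1$. This gives
\[
\Prb(T_1>t)\le\Prb(C_2U>t^{1/12})+Ct^{-11/10}+C\,\E\big[\min\{1,(Y/t)^{6/5}\}\big].
\]
The right side tends to $0$, so $T_1$ is almost surely finite. The first two terms are summable in $t$, and $\sum_t\min\{1,(Y/t)^{6/5}\}\le C(1+Y)$. Thus $\E[T_1]\le C(1+\E[Y])$.

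\note{From $T_1$ to $\Tl$} Let the best arm be unique, and put $T_2=\max\{T_1,\lceil C_1U\rceil\}$. From round $T_2$ on, a settled suboptimal arm is never the leader. By statement 4 of Lemma \ref{lem:sign}, arm $1$ is then the leader in every challenger round.

So if a settled arm $a\ne1$ is sampled in a round $t\ge T_2$, it is the challenger. Lemma \ref{lem:sign} gives $N_a\le C_1N_1$, and $cN_a\le J_a\le J_b\le CN_b^+$ for all $b\ne1$. If arm $1$ is sampled, the round is a leader round, and $N_1\le C\max_{a\ne1}N_a^+$.

Apply these bounds at the latest pull of each arm, first for $a\neq1$ and then for arm $1$. Summing over the arms yields a constant $C_5\geq1$ with $t\le C_5\max\{T_2,N_b(t)\}$ for every $b$ and every $t\geq T_2$. For $t\ge\Tl:=\lceil2C_5T_2\rceil$ it follows that $N_b(t)\ge t/C_5\ge n_\eps$. This proves \eqref{eq:lin}. \qed

\section{Proof of Proposition \ref{prop:exp}}\label{app:exp}

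The proof uses only \eqref{eq:lin} and the fact that the anchored rule is followed from round $\Tl$ on. In particular, arm $1$ is the leader. We may assume $c_0\le\min_a\omega_a^\star$.

\note{The noise} Rewards have a finite moment generating function near $0$. By Bernstein's inequality, $|D_{a,j}-D_{a,i}|>C(\sqrt{(j-i)z}+z)$ has probability at most $2e^{-z}$. Take $z=q+3\log j$ and sum over $a$ and $0\le i<j$. The total is at most $Ce^{-q}$. So there is a variable $Q\ge1$ with an exponential tail such that, for all $t$,
\begin{equation}\label{eq:noise}
|D_{a,j}-D_{a,i}|\le C\big(\sqrt{(j-i)\Lambda(t)}+\Lambda(t)\big)\qquad(0\le i<j\le t).
\end{equation}
For $t\ge\Tl$ we also have $|D_a(t)|\le\eps t$. Using this bound when $\Lambda(t)>t$, and \eqref{eq:noise} otherwise, we get $\|\bm D(t)\|\le C\sqrt{t\Lambda(t)}$.

Regard $N_1g$ and the $\cI_a$ as functions of $(\bm N,\bm D)$, through $\tmu_a=\mu_a+D_a/N_a$. They are homogeneous of degree one. They are smooth near the compact convex set
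\[
\mathcal K=\Big\{(\bm N,\bm D):\ \sum_aN_a=1,\ N_a\ge c_0,\ |D_a|\le\eps N_a\Big\}.
\]
This set contains $(\bm\omega^\star,\bm0)$, and it contains $(\bm N(u),\bm D(u))/u$ for all $u\ge\Tl$. For such $u$, the penalty is $\lambda\log N_a(u)=\lambda\log u+O(1)$.

\note{The allocations} Let $v_a=N_a/\omega_a^\star$. At $\bm D=\bm0$ we can write $h_a=f_a(N_a/N_1)$ and $\cI_a=N_1\phi_a(N_a/N_1)$. Both $f_a$ and $\phi_a$ have continuous positive derivatives on $(0,\infty)$. Indeed, the pooled mean $x$ has negative derivative in $N_a/N_1$, the ratio $d(\mu_1,x)/d(\mu_a,x)$ has negative derivative in $x$, and $\phi_a'=d(\mu_a,x)$.

Note that $N_1(N_a/N_1-\omega_a^\star/\omega_1^\star)=\omega_a^\star(v_a-v_1)$. So \eqref{eq:foc} and the mean value theorem give, at $\bm D=\bm0$,
\[
N_1g=\sum_{a\ne1}\gamma_a(v_a-v_1),\qquad\cI_a=v_1/T^\star+\gamma_a'(v_a-v_1),
\]
where $\gamma_a,\gamma_a'$ lie between two positive constants. Restoring $\bm D$ changes each left side by at most $C\|\bm D\|$. Lemma \ref{lem:det} therefore applies on $[\Tl,t]$, with $\bm z=\bm0$ and $\xi=C\sqrt{t\Lambda(t)}$. Since $\Phi(\bm v(\Tl))\le C\Tl\le C\sqrt{t\Lambda(t)}$, we obtain $\Phi(\bm v(t))\le C\sqrt{t\Lambda(t)}$. As $\sum_a\omega_a^\star v_a(t)=t$, the first claim follows.

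\note{The indexes} Fix $t$ and write $\Lambda=\Lambda(t)$. For $u\in[\Tl,t]$ we now know that $\|(\bm N(u),\bm D(u))-u(\bm\omega^\star,\bm0)\|^2/u\le C\Lambda$. By homogeneity and Taylor's theorem on $\mathcal K$, each of $N_1g$ and $\cI_a$ is within $C\Lambda$ of its linearization at $(\bm\omega^\star,\bm0)$. That is,
\begin{align}
\cI_a&=d_{1,a}N_1+d_{a,a}N_a+(\theta_{\mu_1}-\theta_{x_a^\star})D_1+(\theta_{\mu_a}-\theta_{x_a^\star})D_a+O(\Lambda),\label{eq:linI}\\
N_1g&=\sum_{a\ne1}\gamma_a^\star(v_a-v_1)+(\text{a fixed linear form in }\bm D)+O(\Lambda),\nonumber
\end{align}
where $\gamma_a^\star=\omega_a^\star f_a'(\omega_a^\star/\omega_1^\star)>0$. By \eqref{eq:foc}, the terms that depend on $\bm N$ are the coordinates of
\[
\mathcal L\bm v=\Big(\sum_{a\ne1}\gamma_a^\star(v_a-v_1),\ \big(v_1/T^\star+\omega_a^\star d_{a,a}(v_a-v_1)\big)_{a\ne1}\Big).
\]
The linear map $\mathcal L$ on $\mathbb R^K$ is invertible. Indeed, if $\mathcal L\bm v=\bm0$, then each $v_a-v_1$ is a negative multiple of $v_1$, and the first coordinate forces $v_1=0$. So there is a fixed matrix $\mathbf A$ such that the shifted clocks $\bar{\bm v}(u)=\bm v(u)+\mathbf A\bm D(u)$ satisfy
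\begin{equation}\label{eq:shift}
\big(N_1g,(\cI_a)_{a\ne1}\big)(u)=\mathcal L\bar{\bm v}(u)+O(\Lambda),\qquad\Tl\le u\le t .
\end{equation}

Take a window $[s,s']\subset[\Tl,t]$ of length at most $w$. By \eqref{eq:noise} and \eqref{eq:shift}, Lemma \ref{lem:det} applies on it with $\bm z=\mathbf A\bm D(s)$ and $\xi=C(\sqrt{w\Lambda}+\Lambda)$. Since $\Phi$ is Lipschitz, \eqref{eq:noise} then gives
\[
\Phi(\bar{\bm v}(s'))\le\big(\Phi(\bar{\bm v}(s))-(s'-s)\big)_++C(\sqrt{w\Lambda}+\Lambda).
\]
Choose $w=\lceil C'\Lambda\rceil$, with $C'$ so large that the last term and $\Phi(\bar{\bm v}(\Tl))\le C\Tl$ are both at most $w$. By induction, $\Phi(\bar{\bm v})\le w$ at all times $\Tl+jw\le t$. One last window gives $\Phi(\bar{\bm v}(t))\le2w$. By \eqref{eq:shift}, every $\cI_a(t)$ is then within $C\Lambda$ of $Z(t)$.

Finally, dividing the second identity of \eqref{eq:foc} by $d_{a,a}$ and summing shows that $\sum_{a\ne1}1/d_{a,a}=T^\star$. Doing the same with \eqref{eq:linI} gives
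\[
T^\star Z(t)=\sum_{a\ne1}\frac{\cI_a(t)}{d_{a,a}}+O(\Lambda)=t+M(t)+O(\Lambda).
\]
This is the second claim. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\note{Statement 1} We claim that for every integer $t$ with $K\le t\le\tau_\delta$,
\[
t+M(t)\le T^\star L+C\big(\Tl+Q+\log(t+L)\big).
\]
For $t\le\Tl$ this follows from \eqref{eq:noise}. For $t>\Tl$ we have $Z(t-1)\le\beta(t-1,\delta)$. The claim then follows from Proposition \ref{prop:exp}, from \eqref{eq:thr}, and from the bound $|M(t)-M(t-1)|\le C\Lambda(t)$ given by \eqref{eq:noise}.

Take $t=\min\{\tau_\delta,n\}$ with $n\geq K$, and let $e_n$ be its expectation. The martingale $M$ has mean zero at this bounded stopping time. Both $\Tl$ and $Q$ are integrable, so Jensen's inequality gives
\[
e_n\le T^\star L+C+C\log(e_n+L).
\]
Since $L\ge\log2$, this implies $e_n\le CL$, and then $e_n\le T^\star L+C\log(1+L)$. Let $n\to\infty$.

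\note{Statement 2} Here we need only $\Tl<\infty$, and the constants in $O(\cdot)$ may depend on the sample path. We have $M(t)=O(\sqrt{t\log t})$, so $Z(t)/t\to1/T^\star$ and each $\tau_\delta$ is finite. By \eqref{eq:thr}, $\tau_\delta\to\infty$ as $\delta\to0$. Applying Proposition \ref{prop:exp} at times $\tau_\delta-1$ and $\tau_\delta$ gives
\[
\tau_\delta+M(\tau_\delta)=T^\star L+O(\log(\tau_\delta+L)).
\]
Hence $\tau_\delta=T^\star L+O(\sqrt{L\log L})$. By Proposition \ref{prop:exp} again, $N_a(\tau_\delta)=\omega_a^\star T^\star L+O(\sqrt{L\log L})$. Now \eqref{eq:noise} yields, almost surely,
\[
\tau_\delta=T^\star L-\sum_a\chi_aD_{a,\lfloor\omega_a^\star T^\star L\rfloor}+O(L^{1/4}\log L).
\]
The $K$ walks are independent and are evaluated at deterministic times. The central limit theorem follows.

By Strassen's invariance principle \cite{Strassen}, on a suitable space $D_{a,n}=\sqrt{V(\mu_a)}\,B_a(n)+o(\sqrt{n\log\log n})$ almost surely, with independent standard Brownian motions $B_a$. The process $L\mapsto\sum_a\chi_a\sqrt{V(\mu_a)}\,B_a(\omega_a^\star T^\star L)$ is a Brownian motion with variance parameter $\sigma^2$. Its law of the iterated logarithm completes the proof.

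\note{The forced algorithms} For these, \cite[Proposition 3.1]{BJA} provides an integrable time after which $|N_a(t)/t-\omega_a^\star|$ and $|\tmu_a(t)-\mu_a|$ are at most $Ct^{-3\alpha/8}$ for all $a$. Let $\Tl$ be the maximum of that time and a large constant. Then \eqref{eq:lin} holds, and no forced step occurs after $\Tl$. Appendix \ref{app:exp} and the arguments above apply unchanged. \qed

\section{Proof of Theorem \ref{thm:converse}}\label{app:converse}

If an instance $\bm\nu$ has two best arms $b$ and $b'$, then
\begin{equation}\label{eq:2delta}
\Prb_{\bm\nu}(\tau_\delta<\infty)\le2\delta .
\end{equation}
To see this, raise the mean of $b$ by an amount that tends to $0$. For fixed $n$, the law of the first $n$ steps converges in total variation. So $\delta$-correctness gives $\Prb_{\bm\nu}(\tau_\delta\le n,\text{ answer}\ne b)\le\delta$. The same holds for $b'$. Add the two bounds and let $n\to\infty$.

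\note{Statement 1} First let $\lambda>0$, and put $\mathcal A=\{a:\mu_a>m\}$. Define $\bm\nu$ by replacing $\mu_a$ with some $y_a\in\cS$, $y_a<m$, for each $a\in\mathcal A$. Then at least two arms share the best mean $m$ of $\bm\nu$.

If $\lambda=0$, do the same with $m$ replaced by the \emph{smallest} tied mean. In this case choose the $y_a$ different from each other and from all other means. Then $\bm\nu$ has no tie among its suboptimal arms.

We now work under $\Prb_{\bm\nu}$, with $\eps$, $U$ and $T_1$ defined for $\bm\nu$. In both cases $T_1$ is almost surely finite, by Proposition \ref{prop:T1}. We claim that, almost surely,
\begin{equation}\label{eq:logcount}
\limsup_{t\to\infty}\frac{N_a(t)}{\log t}\le\frac{\lambda}{d(y_a,m)}\qquad(a\in\mathcal A).
\end{equation}
It suffices to assume $N_a(t)\to\infty$ and to let $t$ run through the rounds in which $a$ is sampled. Eventually both $a$ and some best arm are settled, so these are challenger rounds. By statement 4 of Lemma \ref{lem:sign}, the leader is then settled and has at least $t/C_1$ samples. It is therefore a best arm, and $\tmu_\ld\to m$.

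Let $b$ be another best arm. By \eqref{eq:glr} with $x=x'=m$ and the law of the iterated logarithm, $\cI_b=O(\log\log t)$. Thus
\[
cN_a\le\cI_a\le J_a\le J_b\le(\lambda+o(1))\log t .
\]
In particular $N_a/N_\ld\to0$. So $\widetilde x_a\to m$, and $\cI_a\ge N_a(d(y_a,m)-o(1))$. This proves \eqref{eq:logcount}.

Let $G_t$ be the log-likelihood ratio of $\bm\nu$ against $\bm\mu$ after $t$ samples. By \eqref{eq:logcount} and the strong law of large numbers, $\Prb_{\bm\nu}$-almost surely,
\[
\limsup_{t\to\infty}\frac{G_t}{\log t}\le\gamma_0:=\lambda\sum_{a\in\mathcal A}\frac{d(y_a,\mu_a)}{d(y_a,m)} .
\]
For any $\gamma>\gamma_0$, \eqref{eq:2delta} therefore gives
\[
\Prb_{\bm\mu}(\tau_\delta>t)=\E_{\bm\nu}[e^{-G_t};\,\tau_\delta>t]\ge t^{-\gamma}(1-2\delta-o(1)).
\]
If $\lambda=0$, then $\gamma_0=0$. If $\lambda>0$, the infimum of $\gamma_0$ over the $y_a$ is $\lambda\kappa(\bm\mu)$.

\note{Statement 2} The formula for $r$ in Appendix \ref{app:spef} gives $\kappa(\bm\mu)=1$. Label the arms so that $\mu_2=\mu_3$ is the second largest mean. We show that a first sample $y$ of arm $1$ close to $\mu_{\inf}$ keeps that arm waiting for about $e^{d(y,\mu_1)}$ rounds.

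Fix $\eta>0$ with $2\eta+2\delta<1$. Let $U'$ be defined like $U$, but from the streams of arms $2,\dots,K$ only. For real $n\ge1$, let $\mathcal G_n$ be the event that $U'\le C'$ and that, for every $a\ne1$,
\[
\inf_{k\geq1}\hmu_{a,k}\ge u_0,\qquad k\,d(\hmu_{a,k},\mu_a)\le C'+\tfrac12\log(n/k)\quad\text{for all }k\le n .
\]
We can choose $u_0\in\cS$ and $C'$ such that $\Prb(\mathcal G_n)\ge1-\eta$ for all $n$. Indeed, $U'$ is almost surely finite. Also $\inf_k\hmu_{a,k}>\mu_{\inf}$ almost surely, because $\mu_{\inf}$ is not an atom and $\hmu_{a,k}\to\mu_a$. Finally, by \eqref{eq:chernoff}, the last requirement fails for some $k\in(2^{-j-1}n,2^{-j}n]$ with probability at most $2e^{-C'/2}2^{-j/4}$. This is summable over $j\ge0$.

Let $x_0=(\mu_{\inf}+u_0)/2$, and suppose that $X_{1,1}=y<x_0$. On $\mathcal G_n$, consider a round $t\le n$ with $N_1(t)=1$. Arm $1$ is not the leader, and $\widetilde x_1\ge(u_0+y)/2\ge x_0$. Since $y$ ranges over a bounded set, \eqref{eq:three} gives
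\[
J_1\ge d(y,x_0)\ge d(y,\mu_1)-C .
\]
If the round is a challenger round, pick $b\in\{2,3\}\setminus\{\ld\}$. The proof of statement 3 of Lemma \ref{lem:sign} involves only the two arms being compared, so it holds here with $U'$ in place of $U$. Hence $N_b\le CN_\ld$. Since $\mu_\ld\le\mu_b$, we may use \eqref{eq:glr} with $x=\mu_\ld$ and $x'=\mu_b$:
\[
J_b\le2C'+\tfrac12\log\frac n{N_\ld}+\tfrac12\log\frac n{N_b}+\log N_b\le\log n+C .
\]
Take $n=n(y)=c_1e^{d(y,\mu_1)}$, with $c_1>0$ small enough that the last two displays imply $J_b<J_1$. Then on $\mathcal G_{n(y)}$ arm $1$ is not sampled in any round $t\le n(y)$. Since $d(y,\mu_1)\to\infty$ as $y\downarrow\mu_{\inf}$, we can fix $y_0\in(\mu_{\inf},x_0)$ with $n(y)\ge K$ for all $y<y_0$. For such $y$ define
\[
\pi(y)=\Prb\big(\tau_\delta>n(y),\ N_1(\lfloor n(y)\rfloor)=1\ \big|\ X_{1,1}=y\big).
\]
This event involves no later sample of arm $1$. So $\pi$ is the same under $\bm\mu$ and under $(z,\mu_2,\dots,\mu_K)$, for every $z\in\cS$. When $z<\mu_2$, the latter instance has two best arms. By \eqref{eq:2delta}, every interval $E\subset(\mu_{\inf},y_0)$ then satisfies
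\begin{equation}\label{eq:piece}
\int_E\pi\,p_z\,d\rho\ \ge\ \int_Ep_z\,d\rho-\eta-2\delta .
\end{equation}

We construct disjoint intervals $E_i=[y_i,y_{i-1})$ inductively. By Markov's inequality, the member with mean $z_i<\mu_2$ puts mass at most $\eta/2$ on $[y_{i-1},\infty)$ if $z_i$ is close enough to $\mu_{\inf}$. Since $\mu_{\inf}$ is not an atom, that member puts mass at most $\eta/2$ below some $y_i\in(\mu_{\inf},y_{i-1})$. So it gives $E_i$ mass at least $1-\eta$.

By \eqref{eq:d}, $n(y)p_{\mu_1}(y)=c_1\sup_zp_z(y)$. Combining this with \eqref{eq:piece},
\[
\E_{\bm\mu}[\tau_\delta]\ge\sum_{i\ge1}\int_{E_i}n(y)\pi(y)p_{\mu_1}(y)\,\rho(dy)\ge c_1\sum_{i\ge1}\int_{E_i}\pi\,p_{z_i}\,d\rho\ge c_1\sum_{i\ge1}(1-2\eta-2\delta)=\infty .
\]
This proves statement 2. \qed

\medskip
Finally, suppose that in this setting some integrable time $T$ satisfied $N_1(t)\ge c\sqrt t$ for all $t\ge T$. Then $T_1\le T+Cn_\eps^2$ would be integrable, and so would $\Tl$, by Proposition \ref{prop:T1}. Appendix \ref{app:main} would give $\E[\tau_\delta]<\infty$, a contradiction. The conjecture of \cite{BJA} about IAT2 therefore fails for these families.

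\end{document}
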